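# Equilibria Against History-Dependent Deviations in $n$-Player Stochastic Games with Independent Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$-player stochastic games in which each player controls and privately observes her own Markov chain. The learning theory for these games restricts all players, including deviators, to policies that ignore what the rewards reveal about the other chains. We remove this restriction. Suppose that the chains are *concealable*, a condition met by almost every transition kernel, and that each player can broadcast one bit per stage. We prove that, for arbitrary rewards and arbitrary private signals, the game has an exact uniform Nash equilibrium and has finite-memory $\epsilon$-equilibria. Uniform equilibrium payoffs exist without any broadcast in two-player zero-sum games, in two-player games with observed rewards, and in a smart-grid game with any number of players. In the zero-sum case, the $T$-stage values converge at rate $O(1/T)$, and a payoff-based learner secures the value, to any prescribed accuracy, against every opponent.

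## I. Introduction

Stochastic games with hidden states have no general equilibrium theory for long-run average rewards. A uniform value can fail to exist with two players and zero-sum rewards [2], even when all signals are public [3]. Private signals add a further difficulty, because each player must reason about what the others have seen, and there is no common belief on which to base a recursion. It is therefore natural to look for structure that restores existence.

Games with independent chains are a promising class. Each player controls a private state, such as a battery level or a queue length, and the players interact through their rewards. Etesami [1] used occupation measures to reduce these games to a static *virtual game*, and developed payoff-based algorithms for stationary Nash equilibrium (NE) policies.

That reduction compares stationary policies only with other stationary policies. Yet the players in [1] observe their rewards, and rewards carry information about the other chains. A player who uses this information can gain a constant amount per stage against every stationary profile (Example 1). We ask whether an equilibrium exists when players may use everything they observe.

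### A. Related Work

Equilibria of games with independent chains are known to exist at the two extremes of information. Altman et al. [4] treat players who see nothing of the other chains. Flesch, Schoenmakers and Vrieze [5] treat players who see everything. The successors of [1] allow unknown kernels and remove synchronization, but retain stationary deviations [6], [7]. Jordan and Kamgarpour [8] study potential games in which players partially observe their own chains.

The closest existence results between these extremes assume a special form of monitoring. Renault [9] and Gensbittel and Renault [10] study zero-sum games with uncontrolled private chains and observed actions. Escobar and Toikka [11] and Hörner, Takahashi and Vieille [12] construct equilibria with communication under public monitoring and further conditions on payoffs or identifiability. Chatterjee et al. [13] obtain the uniform value under a Doeblin condition when signals are public. We know of no earlier existence theorem for controlled private chains that allows any number of players, arbitrary rewards and arbitrary private signals.

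We use several classical ideas. Our sampling step is a form of the splitting construction for Markov chains [14]. Our rule against stalling is a quota, in the spirit of [15]. Theorem 3 is in the spirit of Megiddo's result on unknown repeated games [16]. Theorem 4 uses Lehrer's observation that, at an efficient outcome, a profitable deviation must show up in the opponent's payoff [17].

### B. Contributions

- We introduce a virtual game in which every player *secretly chooses her initial state*. We show that players with independent chains can reproduce this choice during play, without revealing it.
- With one broadcast bit per player and stage, we obtain an exact uniform NE and finite-memory $\epsilon$-NE for any number of players (Theorem 1). The construction needs no punishments and no identifiability condition.
- Without communication, we prove that zero-sum games have a uniform value, with an explicit convergence rate and a payoff-based learning algorithm (Theorems 2 and 3).
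- Without communication, we also prove existence for two players who observe their rewards (Theorem 4), and for the $n$-player energy market of [1] (Theorem 5).

All results require concealability (Assumption 2). The policies can be very large, and we make no polynomial-time claim.

### C. Organization

Section II gives the model, and Section III introduces the virtual game. Section IV describes how to restart play. Section V proves the main theorem, and Section VI treats games without communication. Section VII concludes. Deferred proofs are in Appendix I.

## II. Problem Formulation

There are $n\ge2$ players. Player $i$ has finite sets $S_i$, $A_i$ and $Y_i$ of states, actions and signals. At stage $t=0,1,\ldots$, she sees $s_i^t$, chooses $a_i^t$, and earns $r_i(s^t,a^t)\in[0,1]$. A signal profile $y^t$ is then drawn from $Q(\cdot|s^t,a^t)$, and she sees $y_i^t$. We write $Q_i$ for the $i$th marginal of $Q$.

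We say that *rewards are observed* if $y_i^t$ determines the reward of player $i$. The model of [1] is the case $y_i^t=r_i(s^t,a^t)$.

**Assumption 1.** Given the past and $(s^t,a^t)$, the variables $y^t,s_1^{t+1},\ldots,s_n^{t+1}$ are independent, and $s_i^{t+1}$ has law $P_i(\cdot|s_i^t,a_i^t)$.

A *policy* may use private randomization and everything its player has observed. The *complete history* at a stage lists the current state and everything that has happened to all players, including their private random draws.

In the *game with flags*, each stage has one more step. After seeing their new states, the players simultaneously broadcast one bit each. These bits affect neither rewards nor transitions, and a deviator may send whatever she likes. The algorithm of [1] also uses a signaling mechanism, in order to end its batches.

Let
$$V_i^T(\pi)=\mathbb E_\pi\Big[\frac1T\sum_{t<T}r_i(s^t,a^t)\Big].$$

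**Definition 1.** A vector $g$ is a *uniform equilibrium payoff* if, for every $\epsilon>0$, there are a profile $\pi$ and a time $T_0$ such that
$$|V_i^T(\pi)-g_i|\le\epsilon,\qquad V_i^T(\pi_i',\pi_{-i})\le g_i+\epsilon$$
for all $T\ge T_0$, all $i$ and all policies $\pi_i'$. If one profile serves for every $\epsilon$, it is a *uniform NE*.

**Example 1.** Player 1 has one action and a binary state that flips with probability $q\in(0,\frac12)$. Player 2 has one state and earns $r_2=\mathbb I\{a_2=s_1\}=1-r_1$. The independence and ergodicity conditions of [1] hold. Every stationary policy of player 2 earns $\frac12$ in the long run. However, her reward reveals the last state of player 1, and guessing that state earns $1-q$. Hence no stationary profile is an $\epsilon$-NE for $\epsilon<\frac12-q$.

**Definition 2.** Two state-action pairs $z,z'$ of player $j$ *look alike* if
$$Q_i(\cdot|z,z_{-j})=Q_i(\cdot|z',z_{-j})$$
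for every $i\ne j$ and all state-action pairs $z_{-j}$ of the other players.

**Assumption 2 (Concealability).** There is $\ell\ge1$ with the following property. For every player $j$ and all $x,e\in S_j$, there is a path
$$\omega_j(x,e)=(s^0,a^0,\ldots,s^{\ell-1},a^{\ell-1},s^\ell),\qquad s^0=x,\quad s^\ell=e,$$
with positive transition probabilities. For fixed $x$ and $k<\ell$, the pairs $(s^k,a^k)$ on the paths to the different endpoints $e$ look alike.

We write $\gamma>0$ for the smallest transition probability on these paths, and set $p=\gamma^\ell$. Adding a common first step increases $\ell$ by one, so the assumption can be checked separately for each player.

**Example 2.** The chain of player $j$ is concealable in each of the following cases.

(a) *Some state $u$ is reachable from every state, and $P_j(\cdot|u,a)$ has full support for some action $a$.* Take paths that go to $u$, remain there, and jump to $e$ in the last step. They agree except at the endpoint, so this works for all signal structures. In particular, Assumption 2 holds for almost every kernel.

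(b) *The signals of the others depend on player $j$ only through her action, and some constant action makes her chain irreducible and aperiodic.* Use that action throughout, with $\ell$ large.

(c) *The energy market of [1].* This is verified in Section VI-C.

Some condition on the chains is necessary. With identity kernels, the model contains the zero-sum games with independent private types of [2]. These need not have a uniform value, with or without flags.

## III. A Virtual Game and Preliminaries

A natural approach is to repeat an equilibrium of a long finite game. The obstacle is that a deviator enters each repetition with two advantages. She has steered her own state, and she has learned about the states of the others. Fast mixing does not make these advantages harmless, since the other players' policies may depend on their first observations throughout the repetition.

Our approach is to give the first advantage to every player and to remove the second.

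**Definition 3.** In the *entry game* $\Gamma_N$, each player first chooses her own initial state, simultaneously and in secret. The players then play $N$ stages without flags. Payoffs are total rewards.

A strategy of player $i$ is a pair $(\mu_i,\sigma_i)$, where $\mu_i\in\Delta(S_i)$ and $\sigma_i$ is an $N$-stage policy. Its *plan* assigns to each private history $h_i=(s_i^t,a_i^t,y_i^t)_{t<N}$ the weight
$$\rho_i(h_i)=\mu_i(s_i^0)\prod_{t<N}\sigma_i(a_i^t\mid s_i^0,a_i^0,y_i^0,\ldots,s_i^t).$$
The plans form a polytope $\mathcal P_i$, and mixing strategies corresponds to averaging their plans [18]. The payoff of player $i$ is
$$U_i(\rho)=\sum_{h_1,\ldots,h_n}\Big(\prod_j\rho_j(h_j)\Big)\,c(h)\sum_{t<N}r_i(s^t,a^t),\tag{1}$$
where $c(h)$ is the product of the signal and transition probabilities along $h$. Since (1) is multilinear, $\Gamma_N$ has a NE. The same holds if each $\mathcal P_i$ is replaced by a nonempty compact convex subset [19].

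In the actual game, a player cannot choose her state. She can, however, choose the moments at which she declares herself ready.

**Definition 4.** An *attempt with target law $\mu_j$*, started at state $x$, proceeds as follows. Player $j$ draws $e\sim\mu_j$ and plays the $\ell$ actions of $\omega_j(x,e)=(s^0,a^0,\ldots,s^\ell)$. After step $k$, she draws a bit.

- If all her earlier bits in this attempt were 1 and her new state is $s^{k+1}$, the bit is 1 with probability $\gamma/P_j(s^{k+1}|s^k,a^k)$.
- If all her earlier bits were 1 and her new state is not $s^{k+1}$, the bit is 0.
- If an earlier bit was 0, the bit is 1 with probability $\gamma$.

The attempt *succeeds* if all $\ell$ bits are 1. In that case her final state is $e$.

**Lemma 1.** Suppose that all players $j\ne i$ start attempts at the same stage, and that player $i$ uses any policy. Condition on the complete history before the targets are drawn.

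(a) At each step, the bits of the players $j\ne i$ are independent Bernoulli$(\gamma)$ variables. This remains true given the complete history before that step and the action, signal, new state and flag of player $i$.

(b) Given that all these attempts succeed, and given everything player $i$ has seen and done, the final states of the others have law $\prod_{j\ne i}\mu_j$.

(c) If all $n$ players make attempts, then given that all succeed, the final joint state has law $\prod_j\mu_j$.

*Proof.* If the earlier bits of player $j$ are all 1, she is at $s^k$, and her next bit is 1 with probability
$$P_j(s^{k+1}|s^k,a^k)\cdot\frac{\gamma}{P_j(s^{k+1}|s^k,a^k)}=\gamma.$$
Otherwise the probability is $\gamma$ by definition. Independence follows from Assumption 1 and the simultaneity of the flags. This proves (a).

For (b), fix the targets $e_{-i}$ and a record of the actions, signals, states and flags of player $i$. On the event of success, the others follow their paths exactly. Let $z_{-i}^k(e_{-i})$ be their state-action pairs at step $k$. The joint probability of success and the record is
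$$\kappa\,\gamma^{(n-1)\ell}\prod_{k<\ell}Q_i\big(y_i^k\mid s_i^k,a_i^k,z_{-i}^k(e_{-i})\big).$$
Here $\kappa$ collects the policy and transition probabilities of player $i$, and does not depend on the targets. By Assumption 2, changing one target does not change the product. The whole expression is therefore independent of $e_{-i}$, and Bayes' rule gives (b).

For (c), the probability that all attempts succeed is $\gamma^{n\ell}$ for every choice of targets. ∎

## IV. An Algorithm for Restarting the Game

Lemma 1 suggests that the players should announce their bits and start an equilibrium of $\Gamma_N$ once all their attempts succeed together. A deviator who falsely announces success gains nothing in the ensuing play, because $\Gamma_N$ already lets her start anywhere.

She could still prevent the start forever. We therefore overrule a player who sends too many zeros. Fix $N\ge2$ and a NE $(\mu,\sigma)$ of $\Gamma_N$ with payoff vector $W^N$, and let
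$$K=\big\lceil\gamma^{-1}\ln(nN^2)\big\rceil.$$

---

**Algorithm 1: One epoch for player $i$**

The epoch lasts exactly $N$ stages and then stops, whichever step is in progress.

1. Forget everything except the current state. Set the *depth* $k=0$.
2. While $k<\ell$, play one stage as follows.
   - If $k=0$, start a new attempt with target law $\mu_i$.
   - Play step $k$ of the attempt, and send its bit as the flag.
   - Say that player $j$ is *overruled* if she sent 0 at each of the last $K$ stages of this epoch played at depth $k$, including the current one. Say that she *passes* if she sends 1 or is overruled.
   - If every player passes, increase $k$ by one. Otherwise set $k=0$.
3. Play $\sigma_i$ from the current state, discarding all earlier observations. Send 0 and ignore the flags.

---

The depth is a function of the flags, so all players agree on it. Zeros are counted separately at each depth because a deviator could otherwise cooperate until the last step of every attempt.

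**Lemma 2.** Suppose that at most one player deviates from Algorithm 1. Let $\theta\le N$ be the number of stages spent in step 2. Given any complete history at the start of the epoch,
$$\mathbb E[\theta]\le4(1+K\gamma^{1-n})^\ell.$$
Moreover, the probability that some complying player is overruled is at most $1/N$.

The proof is in Appendix I.

## V. Equilibria with $n$ Players

Define
$$D_N=4(1+K\gamma^{1-n})^\ell+1.$$
For a fixed game, $D_N=O(\log^\ell N)$.

**Lemma 3.** Let $G_i$ be the total reward of player $i$ in an epoch, and condition on any complete history at its start.

(a) If the others follow Algorithm 1, then $\mathbb E[G_i]\le W_i^N+D_N$ under every policy of player $i$.

(b) If everyone follows Algorithm 1, then $|\mathbb E[G_i]-W_i^N|\le D_N$.

*Proof.* Call the epoch *clean* if depth $\ell$ is reached and all complying players succeeded in the final attempt.

For (a), fix a possible starting time of the final attempt. Condition on the complete history at that time, on this attempt making the epoch clean, and on the record of player $i$ during it. By Lemma 1(b), the others begin step 3 with law $\prod_{j\ne i}\mu_j$. They then play $\sigma_{-i}$ and use no earlier information.

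Under this conditioning, the current state and the continuation policy of player $i$ form the first $N-\theta$ stages of a strategy in $\Gamma_N$. Extend that strategy arbitrarily. Since $(\mu,\sigma)$ is a NE and rewards are nonnegative, her expected reward in step 3 is at most $W_i^N$. She earns at most $\theta$ in step 2.

If depth $\ell$ is never reached, then $G_i\le N=\theta$. In every remaining case a complying player was overruled, and $G_i\le N$. Lemma 2 now gives
$$\mathbb E[G_i]\le W_i^N+\mathbb E[\theta]+N\cdot\frac1N\le W_i^N+D_N.$$

For (b), only the lower bound remains. By Lemma 1(c), step 3 of a clean epoch has the law of the first $N-\theta$ stages of equilibrium play in $\Gamma_N$. Its conditional expected reward is therefore at least $W_i^N-\theta$. If depth $\ell$ is never reached, then $G_i\ge0\ge W_i^N-\theta$. The remaining cases have probability at most $1/N$ and cost at most $N$. ∎

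We can now prove the main theorem.

**Theorem 1.** Let Assumptions 1 and 2 hold. For any number of players, any rewards and any signal structure, the game with flags has the following properties.

(a) Repeating Algorithm 1 with a fixed $N$ is a finite-memory profile. For every $T$ and every initial distribution, it is an $\epsilon$-NE of the $T$-stage game with
$$\epsilon=\frac{2D_N}{N}+\frac NT.$$

(b) There is a uniform NE $\pi$ with payoff $g$, where neither $\pi$ nor $g$ depends on the initial distribution. Under $\pi$,
$$\lim_{T\to\infty}\frac1T\sum_{t<T}r_i(s^t,a^t)=g_i\quad\text{almost surely.}$$
Under any deviation by player $i$, the upper limit of her average reward is at most $g_i$ almost surely.

*Proof.* (a) The players remember only the current epoch, so their memory is finite. Write $T=qN+r$ with $0\le r<N$. By Lemma 3, a deviator's expected total is at most $q(W_i^N+D_N)+r$, while compliance gives at least $q(W_i^N-D_N)$. Subtract and divide by $T$.

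(b) The vectors $W^N/N$ lie in $[0,1]^n$, so they converge to some $g$ along a subsequence. By repeating each term of that subsequence often enough, we obtain epoch lengths $N_k$ such that
$$N_k\to\infty,\qquad W^{N_k}/N_k\to g,\qquad N_k\le\max\{N_1,k^{1/4}\}.$$
Let $\pi$ run Algorithm 1 with parameter $N_k$ in epoch $k$, and put $T_k=N_1+\cdots+N_k\ge k$. Since $D_N=o(N)$,
$$\frac1{T_k}\sum_{m\le k}\big(W_i^{N_m}\pm D_{N_m}\big)\to g_i,\qquad\frac{N_{k+1}}{T_k}\to0.\tag{2}$$
The bounds of Lemma 3 do not depend on the deviation or on the initial distribution. Together with (2), they show that $\pi$ is a uniform NE with payoff $g$.

For the almost-sure claims, let $G_i^k$ be the total reward in epoch $k$, and let $\mathcal F_k$ be the complete history at its start. The martingale differences $G_i^k-\mathbb E[G_i^k|\mathcal F_k]$ are bounded by $N_k$, and $\sum_kN_k^2/T_k^2<\infty$. By the martingale strong law [20, Theorem 2.18], their partial sums are $o(T_k)$ almost surely. Lemma 3 and (2) complete the proof. ∎

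**Remark 1.** The last assertion gives an exact equilibrium for the expected limiting average used in [1]. Lemma 3 conditions on the complete history, so the theorem survives even if the deviator is told everything at the start of each epoch. In part (b), the flags are used in a vanishing expected fraction of the stages.

## VI. Results without Communication

Throughout this section, there are no flags. The bits of an attempt remain private, and every attempt lasts $\ell$ stages.

### A. Zero-Sum Games

Let $n=2$ and $r_2=1-r_1$. Write $W_N$ for the value of $\Gamma_N$ to player 1, and put $C=\ell/p$.

**Theorem 2.** Let Assumptions 1 and 2 hold, with arbitrary signals. There is a number $v$ with the following properties.

(a) For every $N$, we have $|W_N-Nv|\le C$.

(b) For every initial distribution, the value of the $T$-stage average-reward game is within $2C/T$ of $v$.

(c) For every $N$, player 1 has a finite-memory policy that guarantees $V_1^T\ge v-2C/N-N/T$ for all $T$. Player 2 has one that guarantees $V_1^T\le v+2C/N+N/T$. Both guarantees hold after any complete history.

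In particular, $v$ is the uniform value.

*Proof.* Let $(\mu_1,\sigma_1)$ be optimal in $\Gamma_N$. Player 1 makes attempts with target law $\mu_1$ until one succeeds, at time $\theta$, and then plays $\sigma_1$ for $N$ stages. We have $\mathbb E[\theta]=C$.

By Lemma 1(b), her state at time $\theta$ has law $\mu_1$, even given $\theta$ and all the information of player 2. The state and continuation policy of player 2 form a strategy in $\Gamma_N$. These $N$ stages therefore yield at least $W_N$ in expectation. At most $\theta$ of them fall outside the first $N$ stages of play. Hence player 1 guarantees $W_N-C$ over the first $N$ stages, after any complete history. Symmetrically, player 2 holds this total to $W_N+C$.

Let player 1 repeat her $N$-stage policy $M$ times while player 2 repeats her $M$-stage policy $N$ times. This gives $M(W_N-C)\le N(W_M+C)$, so
$$v:=\sup_N\frac{W_N-C}{N}\le\inf_M\frac{W_M+C}{M}.$$
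This proves (a). Taking $N=T$ proves (b). Repeating the $N$-stage policies, and bounding the last incomplete repetition by $N$, proves (c). ∎

By (a), a sequence-form linear program [18] with $N=\lceil C/\epsilon\rceil$ computes $v$ to within $\epsilon$. The next result shows that a player can also secure the value without knowing the game.

**Theorem 3.** In the setting of Theorem 2, suppose that player 1 observes her rewards. Suppose also that she knows only $S_1,A_1,Y_1,P_1$, her paths $\omega_1$, and the constants $\ell,\gamma$. For every $\epsilon\in(0,\frac12)$, she has a learning policy that guarantees $V_1^T\ge v-\epsilon$ against every opponent, for all
$$T\ge\big(2|S_1||A_1||Y_1|\big)^{O\left(\frac C\epsilon\log\frac C\epsilon\right)}.$$

The proof is in Appendix I. If both players observe their rewards and use such policies, the learning policies themselves form a $2\epsilon$-NE.

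### B. Two-Player General-Sum Games

Let $n=2$, and let $v_i$ be the uniform value of the zero-sum game in which player $i$ maximizes $r_i$ and her opponent minimizes it. Theorem 2 applies even though the opponent need not observe $r_i$.

An attempt with uniform target law defines a Markov kernel on $S_i$. Each row of this kernel dominates $p$ times the uniform law. The kernel therefore has a unique stationary law $\nu_i$, and $J$ consecutive attempts bring the law of the state within $(1-p)^J$ of $\nu_i$ in total variation.

Consider all limits of vectors $V^{T_k}(\pi^k)$, where $T_k\to\infty$, the profiles $\pi^k$ are arbitrary, and the initial law is $\nu=\nu_1\times\nu_2$. Let $F$ be their convex hull, which is compact.

**Lemma 4.** For every $f\in F$ and $\delta>0$, there is a profile of some finite length $B$, called a *cycle*, that uses only observations made within the cycle and has the following properties after any complete history.

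(a) The expected average reward vector of a cycle is within $\delta$ of $f$ in each coordinate.

(b) Let $i\ne j$ and $\Lambda\ge0$. For all sufficiently large $k$, if player $j$ plays $k$ cycles, then under every policy of player $i$, the expected average of $r_i+\Lambda r_j$ is at most $\max_{g\in F}(g_i+\Lambda g_j)+\delta$.

The proof is in Appendix I.

**Theorem 4.** Let $n=2$, let Assumptions 1 and 2 hold, and suppose that rewards are observed. Every Pareto-optimal point $f$ of $F$ with $f_i\ge v_i$ for both players is a uniform equilibrium payoff, for every initial distribution. At least one such point exists.

*Proof.* By Theorem 2(b), a NE of the $T$-stage game from $\nu$ gives player $i$ at least $v_i-2C/T$. Thus $F$ contains a point that dominates $(v_1,v_2)$. Maximizing $g_1+g_2$ over such points gives a Pareto-optimal one.

Now fix $f$ as in the statement and $\epsilon>0$. For $i\ne j$, the set $F$ is disjoint from $\{g:g_i\ge f_i+\epsilon,\ g_j\ge f_j\}$. Separate these sets strictly. Both coefficients of the separating functional are nonnegative, and the coefficient of $g_i$ is positive because $f\in F$. Hence there is $\Lambda_i\ge0$ such that
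$$g_i+\Lambda_ig_j\le f_i+\Lambda_if_j+\epsilon\qquad\text{for all }g\in F.\tag{3}$$
Apply Lemma 4 with $\delta=\epsilon/(1+\Lambda_1+\Lambda_2)$. Choose $M=kB$ so that part (b) holds for both players, with their respective $\Lambda_i$.

Let $G_j(t)$ be the total reward of player $j$ in the first $t$ stages. She repeats the cycle, and at each multiple $t$ of $M$ she checks whether
$$G_j(t)\ge(f_j-2\delta)t-\Delta.\tag{4}$$
After the first failure, she switches forever to a policy from Theorem 2(c). That policy holds her opponent's expected total over any $t$ further stages to $(v_i+\epsilon)t+O(1)$.

Suppose both players repeat the cycle forever. By Lemma 4(a) and the martingale strong law, $G_j(t)-(f_j-2\delta)t$ is almost surely bounded below. There are finitely many initial states, so we can choose $\Delta$ such that some test fails with probability at most $\epsilon$ from each of them. The payoff of the profile is then within $3\epsilon$ of $f$ for large $T$.

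Now let player $i$ deviate. Let $\theta$ be the first failure time of (4) or the last multiple of $M$ not exceeding $T$, whichever is earlier. Summing Lemma 4(b) over the intervals before $\theta$ and using (3) gives
$$\mathbb E[G_i(\theta)+\Lambda_iG_j(\theta)]\le(f_i+\Lambda_if_j+2\epsilon)\,\mathbb E[\theta].$$
Since (4) held at time $\theta-M$, we have $G_j(\theta)\ge(f_j-2\delta)\theta-\Delta-M$. Therefore,
$$\mathbb E[G_i(\theta)]\le(f_i+4\epsilon)\,\mathbb E[\theta]+\Lambda_i(\Delta+M).$$
After $\theta$, either fewer than $M$ stages remain, or player $i$ is held to $(f_i+\epsilon)(T-\theta)+O(1)$. Her average payoff is thus at most $f_i+4\epsilon+O(1/T)$, uniformly over deviations. ∎

### C. Energy Markets with Any Number of Players

Say that player $i$ has *quiet control* if there is a set $Z_i$ of state-action pairs that all look alike and that has the following property. For every $(s,a)$, some $a'$ satisfies $(s,a')\in Z_i$ and $P_i(\cdot|s,a')=P_i(\cdot|s,a)$.

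**Theorem 5.** Let Assumptions 1 and 2 hold, and suppose that every player has quiet control. Then there is an epoch procedure without flags for which all conclusions of Theorem 1 hold, with
$$D_N=L+1,\qquad L=\ell\big\lceil p^{-1}\ln(nN)\big\rceil.$$

*Proof.* Let $\mathcal M_i$ be the set of laws that the state of player $i$ can have after $L$ stages, over all initial laws and Markov policies. It is a linear image of the polytope of $L$-stage state-action flows, so it is compact and convex. The state-action marginals of any policy satisfy the flow equations. Hence history dependence yields no further laws.

Restrict $\Gamma_N$ by requiring $\mu_i\in\mathcal M_i$, which is a convex constraint on plans. Take a NE $(\mu,\sigma)$ of the restricted game, with payoff $W^N$. For each player, choose a Markov policy whose state laws $\mu_i^0,\ldots,\mu_i^L$ end at $\mu_i^L=\mu_i$.

We may assume $N>L$, since otherwise the bounds of Lemma 3 are trivial. During the first $L$ stages of an epoch, each player makes private attempts. The attempt ending at time $t$ has target law $\mu_i^t$. After her first success, she follows her Markov policy until time $L$. Throughout these stages, she replaces every action by its quiet version. She plays $\sigma_i$ for the rest of the epoch.

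A player who succeeds has state law $\mu_i$ at time $L$. The event $E$ that all complying players succeed has probability at least $1-n(1-p)^{L/\ell}\ge1-1/N$.

Condition on the complete history at the start of the epoch. The pairs in each $Z_j$ look alike, so a deviator's record during the first $L$ stages is independent of the other players' paths and bits. In particular, it is independent of $E$ and of their final states. Averaging her continuation over this record gives a plan whose initial law lies in $\mathcal M_i$. Given $E$, she therefore earns at most $W_i^N$ in expectation after time $L$.

Her expected total is thus at most $W_i^N+L+1$. Under compliance, it is at least $W_i^N-L-1$. These are the bounds of Lemma 3, and the proof of Theorem 1 applies. ∎

In the market of [1], $S_i=A_i=\{0,\ldots,\bar s\}$, and the stored energy evolves as
$$s_i^{t+1}=\min\{\bar s,\ g_i^t+(s_i^t-a_i^t)^+\}.$$
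Suppose that the harvest $g_i^t$ takes each of the values 0 and 1 with positive probability. The rewards of the others depend on player $i$ only through her demand $(a_i-s_i)^+$, so all pairs with $a_i\le s_i$ look alike.

Replacing $a_i$ by $\min\{a_i,s_i\}$ preserves the transition law, which gives quiet control. A player can also empty her battery, consume nothing for $\bar s$ stages, and arrive at any level without ever buying energy. This gives Assumption 2 with $\ell=\bar s+1$.

Consequently, this market has an exact uniform NE for every number of players, all utilities and every price function of the demands. The information structure is exactly that of [1].

## VII. Conclusions

Independence of the chains remains useful when rewards and signals reveal hidden states. By choosing when to start, players can reproduce any product distribution of states without revealing the outcome. This reduces the infinite game to a finite one in which initial states are strategic choices, and yields equilibria against all history-dependent deviations.

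Three limitations remain. Concealability does not follow from the mixing assumption of [1], and we do not settle existence for mixing chains that lack it. For $n\ge3$, we do not know whether observed rewards can always replace the flags. Finally, the overhead in Theorem 1 is exponential in $n$, and our memory and learning bounds are exponential in $1/\epsilon$.

## Appendix I: Omitted Proofs

**Proof of Lemma 2.** Fix a complying player and a stage $t$ of step 2. By Lemma 1(a), the probability that she sends 0 at stage $t$ and at the next $K-1$ stages of the same depth is at most $(1-\gamma)^K$. A union bound over players and stages gives $nN(1-\gamma)^K\le1/N$.

Let $i$ be the deviator, or any player if nobody deviates. For $k<\ell$, let $X_k$ count the stages played at depth $k$, and let $X_k^+$ count those at which the depth increases. Put $X_\ell=0$. Each increase is followed by a stage at the next depth unless step 2 ends, so $X_k^+\le X_{k+1}+1$.

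Player $i$ passes at least once in any $K$ consecutive stages at depth $k$. Whether she passes is determined by the past and her own flag. By Lemma 1(a), each time she passes, the depth increases with conditional probability at least $\gamma^{n-1}$. Hence
$$\mathbb E[X_k^+]\ge\gamma^{n-1}\big(\mathbb E[X_k]/K-1\big).$$
With $R=K\gamma^{1-n}\ge K\ge1$, it follows that $\mathbb E[X_k]\le R(\mathbb E[X_{k+1}]+2)$. Therefore,
$$\mathbb E[X_k]+2\le(1+R)\big(\mathbb E[X_{k+1}]+2\big).$$
Induction gives $\mathbb E[X_k]\le2(1+R)^{\ell-k}$. Summing over $k<\ell$ gives $\mathbb E[\theta]\le4(1+R)^\ell$. ∎

**Proof of Theorem 3.** Fix $N\ge2$, and put
$$J=\lceil p^{-1}\ln N\rceil,\qquad Z=(|S_1||A_1||Y_1|)^N.$$
Let $\rho^u$ be the plan that makes every choice uniformly. All its coordinates are at least $1/Z$.

Divide time into episodes of length $N+\ell J$. In episode $k$, player 1 holds a plan $\rho^k\in\mathcal P_1$ and uses
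$$\tilde\rho^k=(1-1/N)\rho^k+\rho^u/N.$$
She makes up to $J$ attempts, with target law equal to the initial law of $\tilde\rho^k$. After a success, she plays the corresponding policy for $N$ stages, observing a private history $h$ and a total reward $G$. She sets
$$\hat w^k=\frac{G}{\tilde\rho^k(h)}\,\mathbf e_h,$$
where $\mathbf e_h$ is a coordinate vector. If all attempts fail, which has probability at most $1/N$, she sets $\hat w^k=0$. She plays arbitrarily in the unused stages.

She updates $\rho^k$ by projected gradient ascent along $\hat w^k$. We have $\|\hat w^k\|_2\le N^2Z$, and $\mathcal P_1$ has diameter at most $\sqrt Z$. With the standard step sizes, the regret after $m$ rounds is at most $\frac32\sqrt m$ times the product of these bounds [21, Theorem 3.1]. Thus an optimal plan $\rho^*$ of $\Gamma_N$ satisfies
$$\sum_{k\le m}\langle\hat w^k,\rho^*-\rho^k\rangle\le\tfrac32N^2Z^{3/2}\sqrt m.\tag{5}$$

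Condition on the complete history at the start of an attempt, on its success, and on the opponent's record during it. Her continuation is a plan $\rho_2^k$ of $\Gamma_N$. Let $w^k$ be the coefficient vector of $U_1(\cdot,\rho_2^k)$ in (1). By Lemma 1(b),
$$\mathbb E[G\,\mathbb I\{h=h'\}]=\tilde\rho^k(h')\,w^k(h')\qquad\text{for every }h'.$$
Hence $\hat w^k$ has conditional mean $w^k$. Moreover,
$$\langle w^k,\rho^*\rangle\ge W_N,\qquad\langle w^k,\tilde\rho^k\rangle\ge\langle w^k,\rho^k\rangle-1.$$
Taking expectations in (5), the expected total reward of $m$ episodes is at least
$$m(W_N-2)-\tfrac32N^2Z^{3/2}\sqrt m.$$
By Theorem 2(a), the expected average reward is at least
$$v-\frac{C+2+\ell J}{N}-\frac{3NZ^{3/2}}{2\sqrt m}.$$
Some $N=O(\frac C\epsilon\log\frac C\epsilon)$ makes the first error at most $\epsilon/3$. For $m\ge25N^2Z^3/\epsilon^2$, the second error and the effect of an incomplete episode are each at most $\epsilon/3$. ∎

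**Proof of Lemma 4.** Write $f$ as a convex combination of at most three of the limit points that define $F$. Choose $J$ with $2(1-p)^J\le\delta/4$. A *gap* consists of $J$ attempts by each player, with uniform target laws. After a gap, the law of the joint state is within $\delta/4$ of $\nu$, given any earlier complete history.

Approximate each limit point within $\delta/4$ by a finite-horizon profile started from $\nu$. Choose all the horizons to be at least $4\ell(J+1)/\delta$. Form the cycle by concatenating copies of these profiles, each preceded by a gap and each discarding earlier observations. Choose the numbers of copies so that the time proportions reproduce the convex combination within $\delta/4$. End the cycle with one more attempt by each player, again with uniform target law. The four sources of error are each at most $\delta/4$, which proves (a).

For (b), let player $j$ repeat the cycle. Let $\Phi_k(b,x)$ be the largest expected total of $r_i+\Lambda r_j$ that player $i$ can obtain in $k$ cycles, when she starts at $x$ and the state of player $j$ has law $b$. This function is convex in $b$ and nondecreasing in $k$. Put
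$$\Phi_k^*=\max_{b,x}\Phi_k(b,x),\qquad H=(1+\Lambda)B,\qquad m=\max\{|S_1|,|S_2|,2\},$$
and let $u$ be the uniform law on $S_j$.

Consider a policy that attains $\Phi_k^*$. The first cycle contributes at most $H$. With probability $p$, the last attempt of player $j$ in that cycle succeeds. By Lemma 1(b), her state is then uniform given all the information of player $i$. Therefore,
$$\Phi_k^*\le H+p\max_x\Phi_k(u,x)+(1-p)\Phi_k^*.$$
Thus some $x^*$ satisfies $\Phi_k(u,x^*)\ge\Phi_k^*-H/p$. For any law $b$, we can write $u=\frac1mb+(1-\frac1m)b'$ with $b'$ a probability vector. Convexity gives
$$\Phi_k(b,x^*)\ge\Phi_k^*-mH/p\qquad\text{for every }b.\tag{6}$$

Now start from $\nu$. Let player $i$ follow the cycle until one ends with her state equal to $x^*$. Each cycle does so with conditional probability at least $p/m$, so the expected wait is at most $m/p$ cycles. She then plays an optimal $k$-cycle policy for her current belief. By (6), the expected total over the first $k$ cycles of this play is at least $\Phi_k^*-2mH/p$.

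This play starts from $\nu$, so the definition of $F$ gives
$$\limsup_{k\to\infty}\frac{\Phi_k^*}{kB}\le\max_{g\in F}(g_i+\Lambda g_j).$$
Finally, $\Phi_k^*$ bounds the expected total after any complete history, because player $j$ uses no observations from earlier cycles. This proves (b). ∎
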